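# A Decision Procedure and a Transfer Principle for the Calculus of Convex Sets and Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study calculus rules for arbitrary convex sets that are written with finite unions and intersections, projections, linear combinations with real multipliers, and nested closures. We prove that such a rule holds in every Hausdorff topological vector space as soon as it holds in one infinite-dimensional normed space, and that an algorithm decides whether it does. This covers all inequalities between sums, maxima, infimal convolutions and closed hulls of finitely many convex functions, without lower semi-continuity. In locally convex spaces it also covers ε-subdifferential rules for sums and maxima of finitely many proper lower semi-continuous convex functions, at a common point of their domains, provided that closures are applied to convex sets. Decidability is lost if inclusions are admitted as hypotheses, or if arbitrary intersections over real parameters are allowed.

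**Keywords** Convex calculus · Closed hull · ε-Subdifferential · Transfer principle · Decidability

**Mathematics Subject Classification** 46A55 · 49J52 · 03B25

## 1 Introduction

A large part of convex analysis consists of formulas that hold without a qualification condition, at the price of a closure. Examples are the sum rule of Hiriart-Urruty and Phelps ([10]) and the many descriptions of the subdifferential of a supremum (see [3, 6, 8] and references therein). Occasionally no closure is needed. For proper convex functions $f_1,\dots,f_m$, their maximum $f$, $x\in\operatorname{dom}f$ and $\varepsilon\ge0$, one has ([5])

$$\partial_\varepsilon f(x)=\bigcup_{\lambda\in\Delta_m}\partial_{\varepsilon+g_\lambda(x)-f(x)}\,g_\lambda(x),\qquad g_\lambda:=\sum_k\lambda_kf_k, \tag{1}$$

where $\Delta_m$ is the unit simplex. Correa, Hantoute and López ([7]) studied the extension of (1) to infinite families. In their work the formulas depend on the exact position of the closures, on whether closed hulls commute with suprema, and on the strict positivity of $\varepsilon$.

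Such formulas have been established one at a time. Two general questions lie behind them. Which formulas are true for all convex data? Does the answer depend on the space, for instance on its completeness or reflexivity?

We answer both questions for the class of *rules* introduced in Definition 1. Our main result, Theorem 12, is the following.

> *A rule that holds in one infinite-dimensional normed space holds in every Hausdorff topological vector space. From the rule one can compute a first-order sentence about real numbers that is true exactly in this case. Hence the validity of rules is decidable.*

The theorem applies to inequalities between sums, maxima, infimal convolutions and closed hulls of arbitrary convex functions (Corollary 13). It also applies to ε-subdifferential rules, such as (1), for finitely many proper lower semi-continuous convex functions, when the closures are taken of convex sets (Corollary 14). To prove such a rule in all locally convex spaces it is therefore enough to prove it in $\ell^2$, where projections and proximal mappings are available. Finite-dimensional spaces do not suffice (Example 1).

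Rules may have pointwise hypotheses, such as the Slater condition. They may not have hypotheses that are themselves inclusions, such as the closure condition of [7], nor arbitrary intersections over a multiplier. Proposition 16 shows that neither restriction can simply be dropped. We do not treat the convex hull of an infinite union as an operation, nor ε-subdifferentials of data that are not lower semi-continuous.

The closest decision results known to us concern closure without linear structure, or linear structure without closure. McKinsey and Tarski ([14]) treated the identities of topological closure, and Hutchinson and Czédli ([11]) those of lattices of submodules. Testing a conclusion on the data generated by the witnesses of a hypothesis is an idea found in [4, 11], and related finite reductions are used in performance estimation ([18]). With closures there are infinitely many witnesses, whose multipliers may vanish or diverge at unrelated rates. We encode these rates by flags, which are an elementary form of lexicographic representation ([9]) and of the definability of types over the reals ([13]). Ramsey-type extraction is combined with real quantifier elimination, for another purpose, in [2]. The main analytic step here is a bound on the number of witnesses that survives nested closures (Lemmas 9 and 10).

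Section 2 defines the rules. Section 3 encodes a hypothesis by a tree of approximations, and Section 4 evaluates a conclusion on finite parts of that tree. Section 5 constructs the counterexamples. The main theorem and its consequences are in Section 6.

## 2 Preliminaries

Throughout, $X$ is a real Hausdorff topological vector space (tvs). If $X$ is locally convex (lcs), its dual $X^*$ carries the $w^*$-topology, and $\Gamma_0(X)$ is the set of proper lower semi-continuous (lsc) convex functions. The closed hull $\bar f$ of $f:X\to\overline{\mathbb R}$ has epigraph $\operatorname{cl}(\operatorname{epi}f)$, and $\mathrm I_C$ is the indicator function of $C$. We agree that $(+\infty)+(-\infty)=0\cdot(+\infty)=+\infty$. When $f(x)$ is finite,

$$\partial_\varepsilon f(x):=\{x^*\in X^*:\langle x^*,y-x\rangle\le f(y)-f(x)+\varepsilon\ \text{ for all }y\in X\}.$$

A condition on real variables is *elementary* if it is built from polynomial inequalities with rational coefficients by logical connectives and quantifiers over $\mathbb R$. By Tarski's theorem ([17]), one can compute an equivalent condition without quantifiers. In particular, the truth of elementary sentences is decidable.

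We use vector variables, ranging over $X$, and scalar variables, ranging over $\mathbb R$. A *datum* of sort $(k,l,p)$ is a set $A\subset X^k\times\mathbb R^l\times\mathbb R^p$ whose section at each $t\in\mathbb R^p$ is convex. Thus it is a convex set if $p=0$, and a family of convex sets with index $t$ otherwise.

**Definition 1** The *atoms* are:

(i) $z\in A$, where $z$ is a tuple of variables and $A$ is a symbol for a datum;

(ii) $r_1x_1+\dots+r_qx_q=0$, with scalar variables $r_s$ and vector variables $x_s$;

(iii) strict or weak polynomial inequalities in scalar variables, with rational coefficients.

*Formulas* are obtained from atoms by $\wedge$, $\vee$, existential quantification over either kind of variable, and closure. The *closure* $\operatorname{cl}_uS$ of a formula $S(u,t)$ states that $u\in\operatorname{cl}\{u':S(u',t)\}$. Here $u$ must contain all the free vector variables of $S$. The remaining scalar variables $t$ are called *frozen*.

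A *rule* is a Boolean combination of formulas, negation being allowed. It *holds in* $X$ if it is true for all data and all values of its free variables.

Inclusions and equalities between sets defined by formulas are rules. Formulas describe Minkowski sums, convex hulls of finite unions of convex sets, and unions over multipliers subject to polynomial constraints. They also describe $\bigcap_{\delta>0}\operatorname{cl}S_\delta$ when $S_\delta$ increases with $\delta$, since this set is the section at $0$ of $\operatorname{cl}\{(x,\delta):\delta>0,\ x\in S_\delta\}$.

For a tuple of variables $e$, we write $\Lambda e\,S$ for the statement $0\in\operatorname{cl}\{e:S\}$.

**Lemma 1** (a) *Let $J:X\to X'$ be linear and continuous, and let it act as the identity on scalars. If $J$ maps each datum in $X$ into the corresponding datum in $X'$, then $S(z)$ implies $S(Jz)$ for every formula $S$.*

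(b) *From a rule one can compute finitely many implications $P(u_0)\Rightarrow Q(u_0)$ such that the rule holds in a space if and only if they all do. Here $Q$ is a formula and*

$$P(u_0)=\Lambda e_1\,\exists u_1\cdots\Lambda e_h\,\exists u_h\ B, \tag{2}$$

*with $h\ge1$ and $B$ a conjunction of atoms.*

*Proof* Assertion (a) follows by induction on $S$.

For (b), the conjunctive normal form reduces the rule to implications between formulas. In each hypothesis, replace $\operatorname{cl}_uS$ by $\Lambda e\,\exists u'\,(u'=u+e\wedge S(u',t))$. Both $\Lambda$ and $\exists$ distribute over finite disjunctions, and both commute with conjunction by a statement that does not contain their variables. So the hypothesis is a finite disjunction of statements $\exists u\,P$, with $P$ as in (2), after adding a vacuous $\Lambda$ if necessary. Treat the disjuncts separately and regard $u$ as free. □

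**Lemma 2** *The sum of an absolutely convergent series in $\mathbb R^q$ is a nonnegative combination of at most $q$ of its terms.*

*Proof* Suppose that the sum is outside the convex cone generated by the terms. Then some nonzero linear form on their span is nonnegative on every term and nonpositive on the sum. It vanishes on every term, a contradiction. Carathéodory's theorem concludes. □

A *flag* in $\mathbb R^q$ is an orthonormal tuple $b=(b_1,\dots,b_s)$, $0\le s\le q$. We pad it with zeros to get a point of $\mathbb R^{q\times q}$. It *$\delta$-fits* a vector $v$ if

$$v=t_1b_1+\dots+t_sb_s,\qquad t_r>0,\qquad t_{r+1}\le\delta t_r .$$

**Lemma 3** *Let $\mathcal U$ be an ultrafilter on a set $I$, and let $v:I\to\mathbb R^q$. There is a unique flag $b$ that, for every $\delta>0$, $\delta$-fits $v(i)$ for $\mathcal U$-almost all $i$. Moreover, for each $c\in\mathbb R^q$ there is $\delta>0$ such that, on all vectors $\delta$-fitted by $b$, the form $\langle c,\cdot\rangle$ has the sign of the first nonzero $\langle c,b_r\rangle$, and vanishes if there is none.*

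*Proof* If $v(i)=0$ for almost all $i$, the flag must be empty. Otherwise we must take $b_1=\lim_{\mathcal U}v/|v|$. Then $t_1=\langle v,b_1\rangle>0$ almost everywhere and $|v-t_1b_1|/t_1\to0$. We continue with $v-t_1b_1$ in $b_1^\perp$. For the last assertion, the first nonzero term of $\sum_rt_r\langle c,b_r\rangle$ dominates the others when $\delta$ is small. □

We call $b$ the *flag of* $v$. We write $m_d(a)$ for the vector of all monomials of degree at most $d$ in the coordinates of $a$.

## 3 Trees of Approximations

In Sections 3–5 we fix an implication $P\Rightarrow Q$ as in Lemma 1(b). Let $K\ge1$ bound the number of vector variables in $u_0,e_1,u_1,\dots,e_h,u_h$.

Let $\mathcal U$ be a free ultrafilter on a set $I$. The *nodes* are the sequences in $I$ of length at most $h$, and this length is the *depth*. The root $o$ is the empty sequence, the children of $\nu$ are the nodes $\nu i$, and the *leaves* are the nodes of depth $h$. A *subtree* is a set of nodes that contains $o$ and the ancestors of all its members.

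To each node we attach $2K$ formal *generators*, of which $K$ are called *small* and $K$ *ordinary*. For a subtree $G$, let $V_G$ be the vector space whose basis consists of the generators of its nodes. We denote by $[\nu]$ the subtree formed by $\nu$ and its ancestors.

**Definition 2** A *tree* consists of $I$, $\mathcal U$ and a *label* $\ell(\nu)$ for each node $\nu$. At depth $j$, the label gives values to the variables $(e_j,u_j)$, or to $u_0$ if $j=0$. Scalars take real values, and vectors take values in $V_{[\nu]}$. We require:

(T1) The labels along each branch from the root to a leaf satisfy the atoms of types (ii) and (iii) in $B$.

(T2) At a node $\nu$ of depth $j\ge1$, the vectors in $e_j$ have coefficients in $[-1,1]$ on the small generators of $\nu$, and coefficient $0$ on its ordinary generators.

(T3) Let $\rho(\nu)$ be the sum of the absolute values of all the other coordinates of $e_j$, scalars included. Then $\lim_{\mathcal U}\rho(\mu i)=0$ for every non-leaf $\mu$.

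In coordinates, a label is a point of a Euclidean space that depends only on the depth. At each leaf, every atom $z\in A$ of $B$ gives a value to the tuple $z$. We call this value an *$A$-fact* of that leaf.

Given data in $X$, a *realization* of the tree is a linear map $\varphi$ from the span of all generators to $X$ with two properties. It sends every $A$-fact into $A$. For each non-leaf $\mu$, the images of the small generators of $\mu i$ tend to $0$ along $\mathcal U$.

**Lemma 4** *If $P(u_0)$ is true for some data in $X$, there are a tree and a realization $\varphi$ with $\varphi(\ell(o))=u_0$.*

*Proof* Let $I$ be the directed set of pairs $(U,n)$, where $U$ is a neighborhood of $0$ and $n\ge1$. Let $\mathcal U$ be an ultrafilter containing its tails. We define $\varphi$ by induction on the depth, so that along each branch the nonzero images of generators are linearly independent. Unused generators are sent to $0$ and receive coefficient $0$ in all labels.

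At the root, we map some ordinary generators onto a basis of the span of the vectors in $u_0$.

Suppose that the values chosen along $[\mu]$, with $\mu$ of depth $j-1$, make the rest of (2) true. For $i=(U,n)$, choose $(e_j,u_j)$ that preserves this property, with the vectors of $e_j$ in $U$ and its scalars in $[-1/n,1/n]$. Put $L:=\varphi(V_{[\mu]})$. Among the vectors in $e_j$, choose a basis of their span modulo $L$ whose determinant has maximal absolute value. These vectors are the images of small generators of $\mu i$. By Cramer's rule, each vector in $e_j$ is a combination of them with coefficients in $[-1,1]$, plus a remainder in $L$. Complete the basis with vectors from $u_j$, which are the images of ordinary generators. The label records the resulting coordinates.

Then (T2) holds, and (T1) follows from linear independence. The vectors in $e_j$ tend to $0$ along $\mathcal U$, and hence so do the remainders. Since $L$ is finite-dimensional and Hausdorff, their coordinates tend to $0$. This gives (T3). □

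We now summarize the asymptotic behavior of a tree by finitely many numbers. Define the *$d$-profile* $\pi_d(\nu)$ to be $\ell(\nu)$ if $d=0$ or $\nu$ is a leaf. Otherwise put

$$\pi_d(\nu):=\bigl(\pi_{d-1}(\nu),\ \text{the flag of }i\mapsto m_d(\pi_d(\nu i))\bigr).$$

The $d$-profile contains the label and all lower profiles among its coordinates.

**Lemma 5** (a) *Given $d$, a depth $j<h$ and an elementary condition $\Phi$, one can compute $d'\ge d$ and an elementary condition $\Phi'$ with the following property. In every tree, for every node $\nu$ of depth $j$ and every real tuple $a$,*

$$\Phi(a,\pi_d(\nu i))\text{ for almost all }i\iff\Phi'(a,\pi_{d'}(\nu)).$$

(b) *The set of $d$-profiles of roots of trees is defined by a computable elementary condition.*

*Proof* (a) Eliminate the quantifiers of $\Phi$, and let $d'\ge\max\{d,1\}$ bound the degrees of the resulting polynomials. Each of them is a linear form in $m_{d'}(\pi_{d'}(\nu i))$, with coefficients polynomial in $a$. By Lemma 3, its sign for almost all $i$ is given by an elementary condition on $a$ and the last flag in $\pi_{d'}(\nu)$.

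(b) We define conditions $\Omega_j(\ell_0,\dots,\ell_{j-1};\pi)$ by backward induction. Here $\pi$ has the format of a $d$-profile of depth $j$, and $\ell_j$ denotes its label part.

The condition $\Omega_h$ states (T1) and (T2) for $\ell_0,\dots,\ell_h$. For $j<h$, the condition $\Omega_j$ states that the other parts $b^1,\dots,b^d$ of $\pi$ are flags, and that for every $\delta>0$ there is $\pi'$ such that:

- $\Omega_{j+1}(\ell_0,\dots,\ell_j;\pi')$ holds;
- the number $\rho$ computed from the label part of $\pi'$ is less than $\delta$;
- for $1\le s\le d$, the flag $b^s$ $\delta$-fits $m_s(\pi'_s)$, where $\pi'_s$ is the $s$-profile part of $\pi'$.

These conditions are elementary, and the profiles in any tree satisfy them. Conversely, suppose that $\Omega_0(\pi)$ holds. Take $I=\mathbb N$ with any free ultrafilter, and recursively assign to the $i$th child of each node a witness $\pi'$ for $\delta=1/i$. The label parts form a tree. By the uniqueness in Lemma 3 and backward induction, its profiles are the assigned ones. □

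## 4 Evaluation on Finite Subtrees

Let $G$ be a finite subtree. A *pattern* of length $q\ge0$ on $G$ is a plan for adding $q$ nodes in order. For each new node it specifies the parent, which is either a non-leaf of $G$ or an earlier new non-leaf. There are finitely many patterns of a given length.

An *extension* following the pattern is a tuple

$$w=(\alpha_1,i_1,\beta_1,\dots,\alpha_q,i_q,\beta_q),\qquad \alpha_s,\beta_s>0,\quad i_s\in I.$$

Its $s$th new node is the child with index $i_s$ of the specified parent. We write $G^w$ for the enlarged subtree.

Fix ultrafilters on $]0,+\infty[$ converging to $0$ and to $+\infty$. A set of extensions is *large* if it contains $w$ for almost all small $\alpha_1$, almost all $i_1$, almost all large $\beta_1$, almost all small $\alpha_2$, and so on, **in this order**. The large sets form an ultrafilter. A property holds *generically* if it holds on a large set. Generically the new nodes are distinct and lie outside $G$, and we discard the other extensions.

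Give weight $1$ to the generators of $G$. Give weight $\alpha_s$ to the small generators of the $s$th new node, and weight $\beta_s$ to its ordinary ones. Let $\|\cdot\|_w$ be the corresponding weighted $\ell^1$-norm on $V_{G^w}$. The norm of a tuple is always the sum of the norms of its vectors and the absolute values of its scalars.

We need some constants. For a subformula $S$ of $Q$, let $N(S)$ be the sum of $2K(h+1)k+l+1$ over all occurrences in $S$ of atoms of type (i), where $(k,l,p)$ is the sort of the datum. Put

$$N:=N(Q),\qquad\gamma:=(N+2)^h .$$

Set $c(S):=\gamma$ for atoms, and

$$c(S_1\wedge S_2)=c(S_1\vee S_2):=c(S_1)+c(S_2),\qquad c(\exists u\,S)=c(\operatorname{cl}_uS):=\gamma\,c(S).$$

**Definition 3** Given a tree, a finite subtree $G$ and a subformula $S$ of $Q$, we define a set $Z_S(G)$ of values of the free variables of $S$, with vectors in $V_G$.

- Atoms are evaluated in $V_G$. The symbol $A$ stands for the smallest datum that contains the $A$-facts of the leaves in $G$.
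- The operations $\wedge$, $\vee$ and $\exists$ act on these sets as intersection, union and projection.
- We put $y\in Z_{\operatorname{cl}_uS}(G)$ if there is a pattern on $G$, of length at most $c(\operatorname{cl}_uS)|G|$, such that for every $\delta>0$ the following holds generically:

$$\text{some }z\in Z_S(G^w)\text{ has the same frozen scalars as }y\text{ and }\|z-y\|_w<\delta. \tag{3}$$

**Lemma 6** *If $G\subset G'$, then $Z_S(G)\subset Z_S(G')$. Moreover, from $S$ and the shape of $G$ one can compute $d$ and an elementary condition, on the coordinates of $y$ and the $d$-profiles of the nodes of $G$, that is equivalent in every tree to $y\in Z_S(G)$.*

*Proof* Monotonicity follows by induction, since a pattern on $G$ is also a pattern on $G'$.

For the second assertion, only closure requires an argument. By induction, (3) is elementary in $y$, $\delta$, the weights and the profiles of the nodes of $G^w$. We remove the generic quantifiers from the inside out. An elementary subset of the line, with real parameters, is a finite union of intervals. So the quantifiers over $\alpha_s$ and $\beta_s$ mean "for all sufficiently small" and "for all sufficiently large", which are elementary. Lemma 5(a) removes the quantifier over $i_s$, replacing the profile of the new node by a higher profile of its parent. It remains to quantify over $\delta$ and to take a finite disjunction over patterns. □

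**Proposition 7** *If $\varphi$ is a realization in a tvs $X$ and $y\in Z_S(G)$, then $S(\varphi y)$ is true in $X$.*

*Proof* We argue by induction on $S$. For atoms we use the linearity of $\varphi$ and the convexity of the sections of the data. The steps for $\wedge$, $\vee$ and $\exists$ are immediate.

Let $y\in Z_{\operatorname{cl}_uS}(G)$, with a pattern of length $q$. Fix a neighborhood $U$ of $0$ and $\eta\in\,]0,1[$. Choose a balanced neighborhood $W$ such that the sum of $2K(|G|+q)$ copies of $W$ lies in $U$. Choose $\delta\in\,]0,\eta[$ such that $\delta\varphi(g)\in W$ for every generator $g$ of $G$.

Generically, $\varphi$ maps the small generators of the $s$th new node into $\alpha_sW$, because $i_s$ is quantified after $\alpha_s$. Generically, it maps the ordinary ones into $\beta_sW$, because $\beta_s$ is quantified after $i_s$. Take an extension with these properties for which (3) holds, and let $z$ be given by (3).

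When a vector of $z-y$ is expanded in generators, $\varphi$ maps every term into $W$. So the vectors of $\varphi z-\varphi y$ lie in $U$, and its scalars are smaller than $\eta$ in absolute value. By induction $S(\varphi z)$ is true, and the frozen scalars agree. Hence $\varphi y$ satisfies $\operatorname{cl}_uS$. □

## 5 The $\ell^1$ Setting

In this section we associate with any tree a Banach space in which Proposition 7 has a converse. The first step is to select a countable subtree that behaves generically.

Given a sequence of triples $(\alpha_n,\nu_n,\beta_n)_{n\ge1}$, we call an extension *selected* if its weights and new nodes are those of the triples with some numbers $n_1<\dots<n_q$.

**Lemma 8** *Let a tree and numbers $\kappa_n>0$ be given. For finitely many patterns on $\{o\}$, let a large set of extensions be prescribed. Then there is a sequence of triples such that, with $\nu_0:=o$ and $\mathcal T:=\{\nu_n:n\ge0\}$:*

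(a) *The nodes $\nu_n$ are distinct, parents precede their children, and each non-leaf of $\mathcal T$ has infinitely many children in $\mathcal T$. Also, $\alpha_n\le\kappa_n$ and $\rho(\nu_n)\le1/n$ for $n\ge1$.*

(b) *Every selected extension following one of the given patterns lies in the prescribed set.*

(c) *Fix a finite subtree $G\subset\mathcal T$ and a pattern on $G$. Suppose that an elementary condition with real parameters, on the weights and the $d$-profiles of the new nodes, holds generically. Then it holds for all selected extensions with $n_1$ sufficiently large.*

*Proof* A *requirement* consists of a finite subtree, a pattern on it, and a large set of extensions. Suppose that its pattern starts with the parent $\mu$. Then, for a generic triple $(\alpha,i,\beta)$, the section of the large set at this triple is large. This section defines a *residual* requirement on the subtree enlarged by $\mu i$.

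We keep a finite list of requirements, which initially consists of the prescribed ones. At step $n$ we pick a previously selected non-leaf $\mu$, arranging that each is picked infinitely often. We choose $(\alpha_n,i,\beta_n)$ so that $\nu_n:=\mu i$ is new, the inequalities in (a) hold, and every listed requirement starting with $\mu$ has a large section. These are finitely many generic conditions, so a choice exists. We add the residual requirements to the list and remove nothing.

Suppose that a requirement is listed before step $n_1$. By induction on the length of its pattern, every selected extension with numbers $n_1<\dots<n_q$ that follows this pattern lies in its large set. This proves (b).

For a finite subtree $G$ of selected nodes, a pattern on $G$ and an integer $d$, consider the map

$$w\mapsto m_d(\text{weights and $d$-profiles of the new nodes of }w).$$

It has a flag with respect to the ultrafilter of large sets. For each $r\ge1$, the extensions at which this flag $(1/r)$-fits the map form a large set. These are countably many requirements. We add one to the list at each step, arranging that each is eventually added.

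A condition as in (c) depends on the signs of finitely many linear forms in one of these maps. So (c) follows from Lemma 3. □

Fix such a sequence. Give weight $1$ to the generators of $o$, and weights $\alpha_n$ and $\beta_n$ to the small and ordinary generators of $\nu_n$. Let $Y$ be the completion of $V_{\mathcal T}$ for this weighted $\ell^1$-norm. In $Y$, interpret each $A$ as the smallest datum that contains the $A$-facts of the leaves in $\mathcal T$. Let $S^Y$ denote the set defined by a formula $S$.

Let $\nu\in\mathcal T$ be a non-leaf, with children $\mu_1,\mu_2,\dots$ in $\mathcal T$. The *$i$th block* consists of the coordinates attached to $\mu_i$ and its descendants. For $\tau\in\ell^\infty$, let $L_\tau$ multiply the $i$th block by $\tau_i$ and leave all other coordinates unchanged. On a tuple, $L_\tau$ acts on each vector and fixes the scalars.

**Lemma 9** *Let $S$ be a subformula of $Q$, let $z\in S^Y$, and let $\nu\in\mathcal T$ be a non-leaf. There is a subspace $H\subset\ell^1$ with $\dim H\le N(S)$ such that*

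$$\tau\in\ell^\infty,\quad\tau\ge0,\quad\tau-\mathbf 1\perp H\quad\Longrightarrow\quad L_\tau z\in S^Y. \tag{4}$$

*Proof* We use induction on $S$.

Step 1: Atoms and connectives. For atoms of types (ii) and (iii), take $H=\{0\}$.

For type (i), write $z=\sum_\zeta\lambda_\zeta\zeta$ as a finite convex combination of facts $\zeta$ with the same index $t$. A fact of a leaf that equals or descends from $\mu_i$ has two parts. One lies in the $i$th block. The other, $\zeta'$, consists of its coordinates on $[\nu]$ and its first $l$ scalars. Summing over these facts, put

$$a_i:=\sum\lambda_\zeta\,(\zeta',1). \tag{5}$$

This vector has at most $N(S)$ coordinates. Multiply the coefficients of these facts by $\tau_i$, and keep the coefficients of facts from leaves that do not descend from $\nu$. If $\tau\ge0$ and $\sum_i(\tau_i-1)a_i=0$, the result is a convex combination equal to $L_\tau z$. So we let $H$ be spanned by the coordinate sequences of $(a_i)$.

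For a conjunction, add the two subspaces. For a disjunction, use the subspace of a true disjunct. For an existential quantifier, use the subspace associated with $z$ together with a witness.

Step 2: Closure, finitely supported perturbations. Let $S=\operatorname{cl}_uS_1$. Take $z_n\in S_1^Y$ converging to $z$, with the same frozen scalars, and let $H_n$ be the associated subspaces.

Choose an Auerbach basis $(h_{n,s})_s$ of $H_n$, padded with zeros to length $N(S)$. Its vectors have norm at most one, and each element of the unit ball of $H_n$ is a combination of them with coefficients in $[-1,1]$. Along a subsequence, each $h_{n,s}$ converges coordinatewise to some $h_s\in\ell^1$. Let $H$ be the span of the $h_s$.

Suppose that $\eta$ is finitely supported, $\eta\perp H$ and $\inf_i(1+\eta_i)>0$. Then $\langle\eta,h_{n,s}\rangle\to0$ for each $s$, so the norm of $\eta$ as a functional on $H_n$ tends to $0$. By the Hahn–Banach theorem, there are $\xi_n\in\ell^\infty$ with $\|\xi_n\|_\infty\to0$ and $\eta-\xi_n\perp H_n$. For large $n$ we have $\tau^n:=\mathbf 1+\eta-\xi_n\ge0$, and thus $L_{\tau^n}z_n\in S_1^Y$. Passing to the limit gives $L_{\mathbf 1+\eta}z\in S^Y$.

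Step 3: Closure, general perturbations. Let $\tau$ satisfy the hypotheses of (4), and let $\eta^n$ be the truncation of $\tau-\mathbf 1$ to its first $n$ coordinates. Then $\eta^n\to0$ as functionals on $H$. Some finite-dimensional space of finitely supported sequences restricts onto $H^*$. Hence there are finitely supported $\xi^n$ with $\|\xi^n\|_\infty\to0$ and $\eta^n-\xi^n\perp H$.

For fixed $0<s<1$ and large $n$, Step 2 applies to $s(\eta^n-\xi^n)$. Let $n\to\infty$ and then $s\uparrow1$. By dominated convergence, the resulting points tend in norm to $L_\tau z$. The sections of $S^Y$ at fixed frozen scalars are closed, so (4) follows. □

**Lemma 10** *Let $S$ be a subformula of $Q$, let $z\in S^Y$, and let $F\subset\mathcal T$ be a finite subtree. There are a subtree $F'$, with $F\subset F'\subset\mathcal T$ and $|F'|\le\gamma|F|$, and a point $z'\in S^Y$ with vectors in $V_{F'}$, such that:*

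- *$z$ and $z'$ have the same scalars and the same coordinates on $F$;*
- *their parts outside $F$ have the same norm;*
- *every vector of $z$ that lies in $V_F$ is unchanged.*

*Proof* We retain the root, and process the retained non-leaves in order of increasing depth.

At such a node $\nu$, apply Lemma 9 to the current point $z$, and let $h_1,\dots,h_N$ span $H$. For each child $\mu_i\notin F$, consider

$$\bigl(h_1(i),\dots,h_N(i),\ \text{norm of the $i$th block of }z\bigr)\in\mathbb R^{N+1}.$$

These vectors are summable. By Lemma 2, their sum is a combination of them with coefficients $\tau_i\ge0$, at most $N+1$ of which are nonzero. Put $\tau_i=1$ for the children in $F$. Replace $z$ by $L_\tau z$, which belongs to $S^Y$ by (4), and retain the children with $\tau_i>0$.

The block of a child outside $F$ does not meet $F$, so each step has the three listed properties. Let $F'$ be the set of retained nodes. The final point has its vectors in $V_{F'}$. Each node of $F'$ has at most $N+1$ children in $F'\setminus F$, and therefore $|F'|\le|F|\sum_{j=0}^h(N+1)^j\le\gamma|F|$. □

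We can now prove the converse of Proposition 7. The sets $Z_S$ are still those of the original tree.

**Proposition 11** *Let $S$ be a subformula of $Q$ and $F\subset\mathcal T$ a finite subtree. If $y\in S^Y$ has its vectors in $V_F$, then $y\in Z_S(G)$ for some subtree $G$ with $F\subset G\subset\mathcal T$ and $|G|\le c(S)|F|$.*

*Proof* We use induction on $S$. For atoms of types (ii) and (iii), take $G=F$.

For type (i), write $y$ as a convex combination of facts. Process this combination from the root downwards as in Lemma 10, applying Lemma 2 to the vectors (5) of the children outside $F$. Since $y$ vanishes on the blocks of these children, every new combination still equals $y$. At the end, the combination uses only leaves of a subtree $G\supset F$ with $|G|\le\gamma|F|$.

Disjunctions are immediate. For a conjunction, take the union of the two subtrees and use the monotonicity in Lemma 6. For $S=\exists u\,S_1$, apply Lemma 10 to $y$ together with a witness. This leaves $y$ unchanged, and the induction hypothesis applies on $F'$.

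Finally, let $S=\operatorname{cl}_uS_1$. Take $z_n\in S_1^Y$ converging to $y$, with the same frozen scalars. The replacement in Lemma 10 does not change $\|z_n-y\|$. So, by induction, we may assume that

$$z_n\in Z_{S_1}(G_n),\qquad F\subset G_n\subset\mathcal T,\qquad|G_n|\le c(S)|F|.$$

List the nodes of $G_n$ in order of selection. Along a subsequence, the lists have the same length, and in each position the number of the node is either constant or tends to infinity. Since parents precede children, the constant nodes form a subtree $G\supset F$. Along a further subsequence, $G_n=G^{w_n}$, where the $w_n$ are selected extensions following one fixed pattern and all their numbers tend to infinity. This pattern has length at most $c(S)|G|$.

The norms $\|\cdot\|_{w_n}$ and $\|\cdot\|$ differ only in the weights on $G$, so $\|z_n-y\|_{w_n}\to0$. Thus, for fixed $\delta>0$, condition (3) for $S_1$ holds at $w_n$ for all large $n$. By Lemma 6, this condition is elementary, with real parameters, in the weights and profiles of the new nodes. If it did not hold generically, its negation would, contradicting Lemma 8(c). Therefore $y\in Z_S(G)$. □

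## 6 Validity of Calculus Rules

We are ready for the main theorem.

**Theorem 12** *From any rule $\mathcal R$ one can compute an elementary sentence $\sigma_{\mathcal R}$ such that, for every infinite-dimensional normed space $E$, the following are equivalent:*

(a) *$\mathcal R$ holds in every Hausdorff topological vector space.*

(b) *$\mathcal R$ holds in $E$.*

(c) *$\sigma_{\mathcal R}$ is true.*

*In particular, an algorithm decides whether* (a) *holds.*

*Proof* By Lemma 1(b), it suffices to consider one implication $P\Rightarrow Q$. Let $\sigma$ be the following statement:

> For every tree there is a pattern on $\{o\}$, of length at most $c(Q)$, such that generically $\ell(o)\in Z_Q(\{o\}^w)$.

By Lemma 6 and the removal of generic quantifiers in its proof, the requirement on the tree is a computable elementary condition on some profile of the root. By Lemma 5(b), $\sigma$ is then equivalent to a computable elementary sentence.

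The implication (a) ⇒ (b) is trivial.

(c) ⇒ (a). Suppose that $P(u_0)$ is true in $X$. Lemma 4 gives a tree and a realization with $\varphi(\ell(o))=u_0$. By $\sigma$, we have $\ell(o)\in Z_Q(G)$ for some finite subtree $G$. Proposition 7 yields $Q(u_0)$.

(b) ⇒ (c). Suppose that $\sigma$ fails for some tree. Then, for each pattern on $\{o\}$ of length at most $c(Q)$, the extensions $w$ with $\ell(o)\notin Z_Q(\{o\}^w)$ form a large set.

Choose a biorthogonal sequence $(a_s,a_s^*)_{s\ge1}$ in $E\times E^*$, scaled so that $\|a_s^*\|\le2^{-s}$. Apply Lemma 8 with the large sets just described and

$$\kappa_n:=\bigl(n\max\{\|a_s\|:s\le2K(n+1)\}\bigr)^{-1}.$$

Let $Y$ be the resulting space. Every finite subtree of $\mathcal T$ comes from a selected extension of $\{o\}$. So Lemma 8(b) and Proposition 11 give

$$\ell(o)\notin Q^Y. \tag{6}$$

Number the generators of $\nu_n$ as $g_s$, $2Kn<s\le2K(n+1)$, and let $\omega_s$ be the weight of $g_s$ in $Y$. Define linear maps $\psi:V_{\mathcal T}\to E$ and $J:E\to Y$ by

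$$\psi(g_s):=\omega_sa_s,\qquad Jx:=\sum_s\langle a_s^*,x\rangle\,\omega_s^{-1}g_s .$$

Then $\|J\|\le1$, and $J\psi$ is the identity on $V_{\mathcal T}$. In $E$, take as data the images under $\psi$ of the data in $Y$, and put $u_0:=\psi(\ell(o))$.

The images of the labels along each branch of $\mathcal T$ satisfy $B$. The images of the small generators of $\nu_n$ have norm at most $1/n$. By (T2) and Lemma 8(a), the images of $e_j$ therefore tend to $0$ along the children in $\mathcal T$ of any node of $\mathcal T$ of depth $j-1$. Backward induction in (2) shows that $P(u_0)$ is true in $E$.

If $Q(u_0)$ were true in $E$, Lemma 1(a) applied to $J$ would contradict (6). So the implication fails in $E$. □

The first consequence concerns functions, which need be neither proper nor lsc.

**Corollary 13** *Let $F$ and $H$ be expressions built from finitely many symbols for convex functions $X\to\overline{\mathbb R}$ by means of sums, maxima, infimal convolutions, convex hulls of minima, positive rational multiples, indicator functions of domains, and closed hulls. The inequality $F\le H$ holds for all convex functions on every tvs if and only if it does so on one infinite-dimensional normed space. Whether it does is decidable.*

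*Proof* The convex functions are exactly the functions $f(x)=\inf\{s:(x,s)\in A\}$ with $A\subset X\times\mathbb R$ convex. By induction, "$F(x)<r$" is expressed by a formula. Indeed,

$$\begin{aligned}
f(x)<r&\iff\exists s\ (s<r\wedge(x,s)\in A),\\
(F+H)(x)<r&\iff\exists s\ (F(x)<s\wedge H(x)<r-s),\\
(F\,\square\,H)(x)<r&\iff\exists y\,\exists s\ (F(y)<s\wedge H(x-y)<r-s),\\
\mathrm I_{\operatorname{dom}F}(x)<r&\iff r>0\wedge\exists s\ F(x)<s,\\
\bar F(x)<r&\iff\exists s\ (s<r\wedge(x,s)\in\operatorname{cl}\{(y,t):F(y)<t\}).
\end{aligned}$$

The remaining operations correspond to the intersection, the convex hull of the union, and a vertical dilation of strict epigraphs. Apply Theorem 12 to the rule $H(x)<r\Rightarrow F(x)<r$. □

We turn to subdifferentials. Let $X$ be an lcs, $f_1,\dots,f_m\in\Gamma_0(X)$ and $x\in\bigcap_k\operatorname{dom}f_k$. A *subdifferential rule* is defined as in Definition 1, with vector variables in $X^*$. The numbers $f_k(x)$ may occur in the polynomial atoms, and the atoms of type (i) are replaced by

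$$x^*\in\partial_\varepsilon F(x),\qquad F=\max_{1\le a\le q}\ \sum_{k\in M_a}\lambda_{a,k}f_k. \tag{7}$$

Here the $M_a\subset\{1,\dots,m\}$ are nonempty, and $\varepsilon$ and the $\lambda_{a,k}$ are scalar variables. The atom is false if some $\lambda_{a,k}$ is negative. Formula (1), for lsc data, is such a rule.

**Corollary 14** *Consider subdifferential rules in which every closure is applied to convex sets, whatever the data. Such a rule holds for all $f_k\in\Gamma_0(X)$ and $x\in\bigcap_k\operatorname{dom}f_k$ in every lcs $X$ if and only if it does so in $X=\ell^2$. Whether it does is decidable.*

*Proof* Write $C_F:=\{(x^*,\varepsilon):x^*\in\partial_\varepsilon F(x)\}$. This is the epigraph of $F^*+F(x)-\langle\cdot,x\rangle$. Let $F,H\in\Gamma_0(X)$ be finite at $x$, let $\lambda>0$, and put $r:=\max\{F(x),H(x)\}$. The standard formulas for conjugates ([19]) give

$$C_{\lambda F}=\lambda C_F,\qquad C_{F+H}=\operatorname{cl}(C_F+C_H),$$
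$$C_{\max\{F,H\}}=\overline{\operatorname{co}}\bigl((C_F+(0,r-F(x)))\cup(C_H+(0,r-H(x)))\bigr).$$

So, for positive multipliers, (7) is expressed by a formula in the sets $C_{f_k}$ and the numbers $f_k(x)$.

To allow zero multipliers, let $g$ be the sum of the functions $f_k$ that occur in $F$. Then $\operatorname{dom}g=\operatorname{dom}F$. For $\tau>0$, the function $F+\tau g$ has the form (7) with positive multipliers, and

$$(x^*,\varepsilon)\in C_F\iff(x^*,\varepsilon,0)\in\operatorname{cl}\{(y^*,\eta,\tau):\tau>0,\ (y^*,\eta)\in C_{F+\tau g}\}.$$

For "⇐", pass to the limit in the subgradient inequality. For "⇒", take $z^*\in\partial_1g(x)$ and use the points $(x^*+\tau z^*,\varepsilon+\tau,\tau)$. The set under this closure is convex.

By Moreau's theorem, the sets $C_{f_k}$ are exactly the closed convex sets $C\subset X^*\times\mathbb R_+$ that are stable under increasing $\varepsilon$ and on which $\varepsilon$ has infimum $0$. The value $f_k(x)$ can be chosen freely, since

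$$f_k(y)=f_k(x)+\sup\{\langle x^*,y-x\rangle-\varepsilon:(x^*,\varepsilon)\in C\}.$$

We therefore substitute $\operatorname{cl}\{(x^*,\varepsilon):\exists\eta\ (0\le\eta\le\varepsilon\wedge(x^*,\eta)\in A_k)\}$ for $C_{f_k}$, and a free scalar variable for $f_k(x)$. We add the premise that $0$ is in the closure of the projection of each of these sets on $\mathbb R$.

The result is a rule $\mathcal R$ that holds in $(X^*,w^*)$ if and only if the subdifferential rule holds in $X$. Under its premise, all its closures are applied to convex sets. So it holds in $\ell^2$ for the weak topology if and only if it holds for the norm topology. Theorem 12 concludes. □

**Corollary 15** *An algorithm decides, given a rule and an integer $n$, whether the rule holds in $\mathbb R^n$.*

*Proof* Replace each vector variable by $n$ scalar variables and apply Theorem 12. □

The space $E$ in Theorem 12 cannot be replaced by the class of all Euclidean spaces.

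**Example 1** Consider the identity

$$\overline{\max\{f,g\}}=\max\bigl\{\overline{f+\mathrm I_{\operatorname{dom}g}},\ \overline{g+\mathrm I_{\operatorname{dom}f}}\bigr\}.$$

It holds for all convex functions on $\mathbb R^n$. Indeed, the functions $f+\mathrm I_{\operatorname{dom}g}$ and $g+\mathrm I_{\operatorname{dom}f}$ have the same domain. If this domain is nonempty, their epigraphs share a relative interior point, so closure commutes with their intersection ([16, Theorem 6.5]).

The identity fails in $\ell^2$. If $f=-g$ is a discontinuous linear form, the left-hand side is $0$ and the right-hand side is $-\infty$.

Infinite families can be handled through the convex sets they generate.

**Example 2** Let $f=\sup_{t\in T}f_t$ with $f_t\in\Gamma_0(X)$, and let $x\in\operatorname{dom}f$. Let $A$ be the set of pairs $(x^*,\varepsilon)$ such that $x^*\in\partial_{\varepsilon+f_\lambda(x)-f(x)}f_\lambda(x)$ for some finite convex combination $f_\lambda$ of the $f_t$. Then $A$ is convex and stable under increasing $\varepsilon$, and $\operatorname{cl}A=C_f$. For these data, [7, Theorem 12] is an instance of the valid rule

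$$\bigl[(x^*,\varepsilon)\in\operatorname{cl}A\ \wedge\ \exists(y^*,\eta)\in A:\eta<\varepsilon\bigr]\ \Rightarrow\ x^*\in\operatorname{cl}\{z^*:\exists\eta\le\varepsilon,\ (z^*,\eta)\in A\}.$$

Here the second premise holds for every $\varepsilon>0$. For data that are not lsc it fails at $\varepsilon=f(x)-\bar f(x)$, and this value has to be excluded from [7, Theorem 12].

To see this, take on $\mathbb R$ the zero function, the functions $ty-1/t$ for $t>0$, and the function equal to $-1$ for $y<0$, to $1$ at $0$, and to $+\infty$ for $y>0$. Then $\bar f=\sup_t\bar f_t=\mathrm I_{\mathbb R_-}$, $f(0)=1$ and $\partial_1f(0)=\mathbb R_+$. At $x=0$, the relation $(s,1)\in A$ means that $f_\lambda(y)\ge sy$ for some $\lambda$ and all $y$. Letting $y\uparrow0$ forces $f_\lambda=0$, and hence $s=0$.

We finish by showing that two natural enlargements of Definition 1 destroy decidability. A *conditional rule* asserts that all data satisfying one rule, for all values of its free variables, also satisfy a second rule. The argument for (a) is of the kind used for subspace lattices in [12].

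**Proposition 16** (a) *No algorithm decides whether a conditional rule holds in $\ell^2$, or whether it holds in every lcs. Moreover, some conditional rule holds in $\ell^2$ and fails in another normed space.*

(b) *If formulas may contain universal quantifiers over scalars, the validity of rules is undecidable, even without vector variables.*

*Proof* (a) The word problem for finitely presented monoids is undecidable ([15]). Given a presentation, take a convex datum $A_a\subset X^2$ for each generator $a$. A rule can state that $A_a$ contains $(0,0)$ and is the graph of an everywhere defined map, which is then linear. Rules can also state equalities between compositions of these maps.

Take the relations of the presentation as further hypotheses, and the equality of two given words as the conclusion. If the words are equal in the monoid, this conditional rule holds in every space. Otherwise it fails in $\ell^2$. Indeed, $\ell^2$ is algebraically a direct sum of copies of the monoid algebra, on which the monoid acts faithfully.

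For the second assertion, consider the conditional rule: if $f$ is nonnegative, finite and lsc, then $\overline{f+g}=f+\bar g$. It holds in $\ell^2$, where such an $f$ is continuous. It fails in the space of finitely supported sequences with the supremum norm. There, take $f=\|\cdot\|_1$ and let $g$ be the indicator function of $\{x:\sum_nx_n=1\}$. Then $f+g\ge1$, while $f(0)+\bar g(0)=0$.

(b) It is undecidable whether a finite set of Wang tiles, numbered $1,\dots,q$, tiles the plane ([1]). For a convex datum $A\subset\mathbb R^4$, write $T(s,t,k)$ for $(s,t,k,s^2+t^2+k^2)\in A$. By the strict convexity of the paraboloid, every subset of $\mathbb R^3$ arises as such a $T$.

Let $P$ be the statement $\forall s\,\forall t\,\bigvee_{k=1}^qT(s,t,k)$. Let $Q$ state that $T$ places two incompatible tiles at $(s,t)$ and $(s+1,t)$, or at $(s,t)$ and $(s,t+1)$, for some $s,t$. A datum for which $P$ is true and $Q$ is false yields a tiling of $\mathbb Z^2$. Conversely, a tiling yields such a datum by placing at $(s,t)$ the tile of $(\lfloor s\rfloor,\lfloor t\rfloor)$. Thus $P\Rightarrow Q$ holds exactly when there is no tiling. □
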